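# The $Km^2$ Law for Adaptive Expert Selection in Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A routed mixture of experts resists forgetting by choosing which experts learn each new task. Some methods also let the size of the chosen subset vary. We ask how many tasks such a pool can retain, and how much the variable size contributes. We study $T$ bounded, jointly realizable linear regression tasks of arbitrary rank, dimension and order. A deterministic online router assigns each task to at most $m$ experts from a fixed pool of $K$. These experts fit the task to convergence, and the task is later evaluated on them with weights fixed at routing time. We prove that the threshold for vanishing worst-case forgetting is $Km^2=T^{1+o(1)}$. An explicit router has forgetting $O(\sqrt{T/(Km^2)})$. Conversely, if $Km^2\le T^{1-\eta}$ for a fixed $\eta>0$, the worst-case forgetting of every router stays bounded away from zero. Thus Top-$m$ routing with constant $m$ needs $T^{1-o(1)}$ experts for vanishing forgetting. Subsets of varying size, with bounded average, reach any fixed accuracy with $O(T^{1/3})$ experts, and no smaller exponent works for all accuracies. With $T^{o(1)}$ experts, the worst-case forgetting of every router tends to its maximum possible value.

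## 1 Introduction

*Mixture-of-Experts* (MoE) models [4] offer a natural defense against catastrophic forgetting, since an expert that is not updated loses nothing. FedFMX, proposed by Yuan et al. [1], develops this defense through two design choices. (i) *Protection through routing*: Fisher information decides which experts are updated, whereas consolidation methods [5] use it to penalize the update. (ii) *Adaptive subsets*: a Shapley-based rule decides how many experts each sample activates. In nearly all of their comparisons, this rule outperforms routing to a fixed number of experts.

The theory in [1] bounds gradient norms and does not measure retention. Evron et al. [2] showed that a single linear model can forget almost everything, even when all tasks share a solution. One expert per task removes forgetting entirely. The range between these extremes gives **Key Question I:** *If routing is the only protection, how many experts are needed to retain an arbitrary stream of $T$ tasks?*

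The second design choice is less intuitive, because every additional activated expert is one more expert whose knowledge can be overwritten. This gives **Key Question II:** *Can a variable subset size increase the number of tasks that a pool retains?*

We answer both questions in continual linear regression, optimizing over all deterministic online routers, whatever scores they use. Let $m$ bound the subset size. Our contributions are the following.

- We give a router with forgetting at most $100\varepsilon$, where $\varepsilon=\sqrt{T/(Km^2)}$. It activates at most $1+2/\varepsilon$ experts per task on average (Theorem 1). Its occasional large subsets update experts that have not yet been put into service.
- We prove that no router achieves vanishing forgetting when $Km^2\le T^{1-\eta}$, even with unlimited memory and computation (Theorem 2). The critical pool size therefore has exponent $1$ for constant $m$ and exponent $1/3$ for $m=K$.
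- We extend the near-total forgetting of [2] from one model to every pool of $T^{o(1)}$ experts, with unrestricted subset sizes (Corollary 1).

## 2 Related Work

### 2.1 Continual Linear Regression

We use the task model of Evron et al. [2]. They identify training to convergence with orthogonal projection and construct streams on which one model has forgetting $1-O(T^{-1/2})$. Positive results mostly rely on cyclic or random task orders [2, 6, 7]. For random orders, the optimal $O(1/T)$ rate follows from work of Dereziński and Dong, extended by Schliserman and Koren [8]. We allow every order and vary the number of models. Memory lower bounds for continual learning [10] concern a different obstruction, since our routers may store the whole stream.

### 2.2 MoE-based Continual Learning

The closest analysis is by Li et al. [3]. They also fit linear experts to convergence and evaluate each task on the expert that learned it. Their tasks are drawn at random from finitely many ground truths, and their theorems concern a Top-1 router. Woo et al. [9] give a condition for sublinear pool growth that excludes adversarial streams. We know of no earlier worst-case trade-off between horizon, pool size and subset size.

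Our lower bound borrows four ideas. Slowly rotating projections move a vector with little loss of norm [2, 11, 12]. Measurements can be represented by orthogonal branches, as in the principle of deferred measurement [13]. The integral in Appendix B is that of the Mandelbrot–Van Ness kernel [14]. Finally, we charge costs to the logarithm of a shrinking set, as in the halving algorithm [15]. The new ingredient is a procedure that forces arbitrarily routed experts to move together while keeping every expert's error large.

## 3 Methodology

We define the model in §3.1 and the router in §3.2. The hard streams are built in §§3.3–3.5. Logarithms are natural.

### 3.1 Preliminaries

Task $t\in\{1,\dots,T\}$ is a pair $(X_t,y_t)$ with loss $\ell_t(w)=\|X_tw-y_t\|^2$.

**Assumption 1** (Bounded Realizable Tasks [2]). Each $X_t$ has operator norm at most $1$, and $y_t=X_tw^\star$ for a common $w^\star$ with $\|w^\star\|\le1$.

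The pool has $K$ experts $w_1,\dots,w_K$, all initialized at $0$. Let $1\le m\le K$. After seeing task $t$, the router chooses a set $S_t$ of between $1$ and $m$ experts, and a probability vector $p_t$ supported on $S_t$. It may use $T$ and all tasks seen so far.

Each expert in $S_t$ runs gradient descent to convergence, which gives $w_k\leftarrow w_k+X_t^+(y_t-X_tw_k)$. In terms of the error $e_k=w_k-w^\star$,
$$e_k\leftarrow P_te_k\quad(k\in S_t),\qquad P_t=I-X_t^+X_t .$$
Experts change in no other way. The *forgetting* is
$$F=\frac1T\sum_{t=1}^T\sum_{k\in S_t}p_t(k)\,\ell_t(w_k^{\rm final})\in[0,1].$$
This is the weighted task loss of [1], evaluated at the end of the stream. Each term was zero immediately after its task was learned. Let $F^\star(T,K,m)$ be the infimum over deterministic routers of the supremum of $F$ over all streams, in any dimension, that satisfy Assumption 1.

### 3.2 Reserve Routing

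Assume $K\le T$, and put
$$n=\lceil12T/K\rceil,\qquad \Delta^2=3\sqrt n/m .$$
Form $\lfloor K/m\rfloor$ teams of $m$ experts, and divide the stream as evenly as possible into one block per team. Within its block, a team has one *worker* at a time. Its unused experts form the *reserve* and share one error vector $z$. The router continues to track the reserve's parameters if the reserve becomes empty.

On task $t$, the router does the following.

1. It computes $\|(I-P_t)z\|$, the length of the update that the reserve would make. This does not require $w^\star$. It sets $\xi_t$ to this length if the length exceeds $\Delta/\sqrt n$, and to $0$ otherwise.
2. It retires the worker if the worker has received $n$ tasks. It also retires the worker if $\xi_t$, added to the $\xi$-values of the worker's tasks other than its first, exceeds $\Delta$. Whenever there is no worker, it draws one from the reserve.
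3. It trains the worker and gives it weight $1$. If $\xi_t>0$, it also trains the whole reserve.

Retired experts are never trained again.

### 3.3 Register Schedules

We describe hard streams through an auxiliary game, which Lemma 1 converts into regression tasks.

A *schedule* operates finitely many *registers*. Each has a *target* angle in $[0,1]$, initially $0$. For each step $\tau$ there is a stock of ordinary registers and a stock of *witness* registers. These keep target $0$ and remain unreleased through step $\tau-1$. A register taken from these stocks is *born* at $\tau$.

Between steps, the schedule may change targets and permanently *release* registers. It may also *read* a released ordinary register, once, against an angle $b\in[0,1]$, and receive a bit. Witnesses are never read. All decisions are deterministic functions of the earlier routing decisions and bits.

Fix the routing decisions and an expert $k$. The expert has an angle $a_k(r)$ in each register $r$, initially $0$. Whenever $k$ is trained, its angles in all unreleased registers jump to their targets. We use three quantities.

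- The *cost* $C_k$ is the sum of the squares of all these jumps.
- The *displacement* $D_{k,t}$ is the sum of the final values of $a_k(r)^2$ over witnesses born after step $t$.
- The law $\mathbb P_k$ makes each read of $r$ against $b$ return $1$ with conditional probability $\sin^2(a_k(r)-b)$.

The adversary wants small cost and large displacement for every $k$.

### 3.4 Ramps

For the lower bound, fix $\eta\in(0,1)$, assume $Km^2\le T^{1-\eta}$, and take $T$ large in terms of $\eta$. Put $\delta=\eta/25$, and let $\Lambda$ be the power of two in $(\frac12\delta\log T,\ \delta\log T]$.

A *ramp* consists of distinct numbers $\alpha,\beta>0$ and an integer $H\ge1$. Its exponent and profile are
$$s=\frac{\log(\alpha/\beta)}{2\log(1+H)},\qquad \varphi(x)=\frac{\sqrt\alpha-\sqrt\beta\,(1+\min\{x,H\})^s}{\sqrt\alpha-\sqrt\beta}.$$
The profile decreases from $\varphi(0)=1$ and vanishes for $x\ge H$. The ramp is *admissible* if
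$$|s|\le\tfrac12-\delta\quad\text{and}\quad \Lambda s^2\le(\sqrt\alpha-\sqrt\beta)^2. \tag{1}$$

A *run* of the ramp consists of consecutive time intervals called *rounds*. It uses nondecreasing amplitudes $\theta_j\in(0,1]$ with $\theta_{j+H}^2\le2\theta_j^2$, and two registers $A_j,B_j$ for each $j\ge1$. Throughout round $n\le j$, both have target $\theta_j\varphi(j-n)$. They are born when this target first becomes nonzero. They are released at the end of round $j$, or when the run stops if that is earlier.

An expert trained in round $j$ has angle exactly $\theta_j$ in $A_j$ and $B_j$. An expert not yet trained during the run has angle $0$ in them.

### 3.5 Hierarchical Synchronization

**Initial group.** If $m=K$, let $G_0$ be the whole pool. Otherwise, at each step give a new register target $\pi/4$, then release it and read it against $0$. Stop at the first bit $1$, and let $G_0$ be the set of experts trained for the first time at that step. In both cases $|G_0|\le m$.

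From then on the schedule maintains a set $G$, initially $G_0$. A step is *live* if it trains a member of $G$. A replacement of $G$ by a proper subset is a *split*.

**Levels.** Write $\sigma(x)=1/(1+e^{-x})$. The first three rows of Table 1 define, in order, levels $i=1,\dots,L$ and thresholds $q_0,\dots,q_L$. Here $L=1+2\log_2\Lambda$.

*Table 1. Ramp parameters. The variable $u$ ranges over powers of two.*

| Level | $q_{i-1}\to q_i$ | $\alpha$ | $\beta$ | $H$ |
|---|---|---|---|---|
| first | $1/m\to\sigma(1-\Lambda)$ | $1/m$ | $\Lambda/2$ | $\lceil(m\Lambda)^{1/(1-2\delta)}\rceil$ |
| $u=\Lambda/2,\dots,1$ | $\sigma(1-2u)\to\sigma(1-u)$ | $\frac u2e^{-3u}$ | $u/2$ | $\lfloor e^{3\sqrt{u\Lambda}}\rfloor$ |
| $u=1,\dots,\Lambda/2$ | $\sigma(u-1)\to\sigma(2u-1)$ | $u/2$ | $\frac u2e^{-3u}$ | $\lfloor e^{3\sqrt{u\Lambda}}\rfloor$ |
| main run | none | $\Lambda/2$ | $\frac\Lambda2(1+H)^{2\delta-1}$ | $\lceil mT^{3\delta}\rceil$ |

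**Procedures.** A call of $\mathrm{Sync}_i$ returns only after at least a fraction $q_i$ of $G$ has been trained during the call. The procedure $\mathrm{Sync}_0$ waits for one live step and returns.

For $i\ge1$, $\mathrm{Sync}_i$ starts a run of the level-$i$ ramp, with ordinary registers and $\theta_j^2=\min\{1,2^{j/H}T^{-4}\}$. Each round is one call of $\mathrm{Sync}_{i-1}$. At the end of round $j$:

1. If at least a fraction $q_i$ of $G$ has been trained during this run, stop the run and return.
2. Otherwise, read $A_j$ against $\theta_j$. On bit $1$, remove from $G$ the experts trained in round $j$.
3. If that bit was $0$, read $B_j$ against $0$. On bit $1$, keep in $G$ only the experts trained during this run.

If both bits are $0$, the next round begins. A split immediately aborts all running calls, at every level, and stops their runs.

**Main run.** Once $G_0$ is chosen, start a run of the last ramp in Table 1, and write $H_*$ for its $H$. Its registers $B_j$ are witnesses, and splits do not stop it. Put
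$$\theta_j^2=\theta^2=\frac1{H_*\log T},\qquad M=\lceil2H_*\log^2T\rceil,\qquad\gamma=\frac1{mM\log T}.$$
Let $\lambda(t)=1+\sum_{\tau\le t}\sum_{k\in G_0}p_\tau(k)$. Round $j$ has three parts.

1. Wait until $\lambda$ has grown by a factor of at least $1+\gamma$ since the round began.
2. Call $\mathrm{Sync}_L$ repeatedly until a call returns.
3. End the round and read $A_j$ against $\theta$. On bit $1$, remove from $G$ the experts trained in the round.

Everything stops after step $T$. At most $L+1$ runs are active at any step, so finite stocks of registers suffice.

### 3.6 Discussion

The router explains the quantity $Km^2$. At fixed accuracy, a team can let its reserve travel a distance of order $m$ before it runs out of workers. The reserve's squared steps sum to at most $1$, so it can accept every update longer than about $1/m$. A worker can then absorb about $m^2$ of the remaining tasks before it drifts away from the reserve.

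The adversary would like to rotate all experts slowly. A router can resist by holding one expert back and then updating it in a single large step, which destroys much of its error. The splits prevent this by separating experts with different training patterns. The ramps make the cost of separation proportional to the decrease of $\log|G|$, and that decrease is at most $\log m$ in total.

## 4 Theoretical Analysis

Assumption 1 holds throughout. Terms $o(1)$ refer to $T\to\infty$ with $\eta$ fixed, uniformly in $K$, $m$ and the routing. The proofs are in Appendices A–E.

**Lemma 1. Realization.** *For every schedule there are a unit vector $w^\star\in\mathbb R^{KT+1}$ and a rule that chooses task $t$ from the routing decisions before step $t$, such that Assumption 1 holds and, for all $k$ and $t$,*
$$\ell_t(w_k^{\rm final})\ge\mathbb E_k\big[e^{-2C_k}(1-e^{-D_{k,t}})\big].$$

**Lemma 2. Ramp Cost.** *Consider an expert and a run of an admissible ramp, and let $n_*$ be the last round begun. Let $a_j$ be the expert's angle in $A_j$ and $B_j$ at the end of round $j$. Put*
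$$h_j=\tfrac15\big[\alpha(\theta_j-a_j)^2+\beta a_j^2\big],\qquad\kappa=\frac{2880}{\delta\Lambda}.$$
*The expert's cost in the registers of this run is at most $8H\theta_1^2+\kappa\sum_{j<n_*}h_j$.*

Now take the schedule of §3.5 and an expert $k$ that is trained at least once. If $m<K$, let $\mathbb P'_k$ be $\mathbb P_k$ conditioned on $G_0$ being chosen at the first training of $k$. If $m=K$, let $\mathbb P'_k=\mathbb P_k$. Let $C'_k$ be the cost incurred after $G_0$ is chosen.

**Lemma 3. Synchronization.** *Under $\mathbb P_k'$:*

*(a) almost surely, $k\in G$ at all times;*

*(b) $\mathbb E'_kC'_k\le\kappa\log m+o(1)$;*

*(c) with probability $1-o(1)$, every call of $\mathrm{Sync}_L$ contains at most $N=mT^{19\delta}$ live steps.*

**Theorem 1. Sufficient Pool Size.** *Let $1\le m\le K\le T$ and $\varepsilon=\sqrt{T/(Km^2)}$. Reserve routing activates at most $m$ experts on each task and at most $1+2/\varepsilon$ on average. At the end, every task has loss at most $100\varepsilon$ on its worker. Hence*
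$$F^\star(T,K,m)\le100\sqrt{T/(Km^2)}.$$

**Theorem 2. Necessary Pool Size.** *There is an absolute constant $C$ such that, for every $\eta\in(0,1)$ and all $1\le m\le K$ with $Km^2\le T^{1-\eta}$,*
$$F^\star(T,K,m)\ge\frac17\exp\Big(-\frac{C\log m}{\eta^2\log T}\Big)-o(1).$$
*If $m=K$, the factor $1/7$ can be omitted. Dimension $KT+1$ suffices. The bound also holds for every realization of a randomized router, provided that tasks may depend on its earlier decisions.*

**Corollary 1. Capacity.** *Let $K=T^{a+o(1)}$ and $m=T^{b+o(1)}$, with $m\le K$. Then $F^\star\to0$ if $a+2b>1$, and $\liminf F^\star>0$ if $a+2b<1$. If $a=0$, then $F^\star\to1$.*

The first two claims follow directly from the theorems, since $F^\star=0$ for $K\ge T$. For the last, use $F^\star(T,K,m)\ge F^\star(T,K,K)$ and apply Theorem 2 with $\eta=1/2$.

These results separate variable and fixed subset sizes at equal average training cost. With $m=K=O(T^{1/3})$, Theorem 1 gives forgetting at most $0.1$ and an average subset size bounded by an absolute constant. If the subset size is instead capped by any constant, Theorem 2 gives worst-case forgetting at least $1/7-o(1)$, even with $T^{0.99}$ experts.

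## 5 Conclusion

In realizable continual linear regression, a fixed pool of $K$ experts with subsets of size at most $m$ has its worst-case threshold at $Km^2=T^{1+o(1)}$. Occasional large subsets raise the capacity of the pool from essentially linear to essentially cubic in $K$.

The results are asymptotic, and the two theorems leave a factor $T^{\eta}$ between them. The model omits federation, partial training, copying of experts, and evaluation on experts that never learned the task. We do not claim that the Shapley rule of [1] attains the capacity. Our hard tasks have high rank and react to the router's earlier decisions. The capacity for rank-one tasks, and for randomized routers facing a stream fixed in advance, remains open.

## Appendix A. Proof of Lemma 1

**The tasks.** Work in $\bigotimes_r\mathbb R^2$, with one factor per register. Put $v(a)=(\cos a,\sin a)$ and $w^\star=-\bigotimes_rv(0)$, so every initial error is $\bigotimes_rv(0)$.

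Given the routing so far, a *branch* $\omega$ is a complete string of bits that the schedule could have received so far, with both outcomes allowed at each read. Let $V_\omega$ be the subspace obtained by restricting each register read against $b$ to the line through $v(b)$ for bit $0$, or through $v(b+\pi/2)$ for bit $1$. A read divides $V_\omega$ into two orthogonal subspaces. Hence the $V_\omega$ always form an orthogonal decomposition of the whole space.

At step $t$, obtain $N_\omega\subseteq V_\omega$ by further restricting each unreleased register to the line through $v(\text{its target in }\omega)$. Let $P_t$ project onto $\bigoplus_\omega N_\omega$, and set $X_t=I-P_t$ and $y_t=X_tw^\star$. This task depends only on earlier routing decisions.

**The errors.** We claim that the component of $e_k$ in $V_\omega$ is a scalar $c_\omega$ times a tensor product of unit vectors. The factor of each unread register $r$ is $v(a_k(r))$, and
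$$c_\omega^2=\mathbb P_k(\omega)\prod_x\cos^2x,$$
where $x$ ranges over the jumps of $k$ so far in branch $\omega$.

This holds initially. Training acts separately on each $V_\omega$. It moves each unreleased factor to its target and multiplies the scalar by the cosine of the jump. A read expands one factor as
$$v(a)=\cos(a-b)\,v(b)+\sin(a-b)\,v(b+\pi/2).$$
Both operations preserve the claim.

**The losses.** Let $Z_t$ project every witness in the stocks of steps after $t$ onto $v(0)$. At step $t$, those witnesses are unreleased and have target $0$ in every branch. Hence the range of $P_t$ lies in the range of $Z_t$. Witnesses are never read, so $Z_t$ preserves every final $V_\omega$. For the final error,
$$\|(I-P_t)e_k\|^2\ge\|(I-Z_t)e_k\|^2=\sum_\omega c_\omega^2\Big(1-\prod_r\cos^2a_k(r)\Big),$$
where $r$ ranges over those witnesses. The stated bound follows from $e^{-2x^2}\le\cos^2x\le e^{-x^2}$ for $|x|\le1$.

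**The dimension.** Replace $P_t$ by the projection $P'_t$ onto $\operatorname{span}\{P_te_k:k\le K\}$, using the errors before step $t$. Then $P_t'e_k=P_te_k$, so no update changes. Losses can only increase, because the range has shrunk. All errors and all these ranges lie in the span of $w^\star$ and at most $KT$ further vectors. Embed this span isometrically into $\mathbb R^{KT+1}$, extending the embedding as the vectors appear, and present the tasks there. ∎

## Appendix B. Proof of Lemma 2

**Two profile estimates.** By definition,
$$\sqrt\alpha\,(1-\varphi(x))+\sqrt\beta\,\varphi(x)=\sqrt\beta\,(1+\min\{x,H\})^s.$$
Therefore
$$\alpha(1-\varphi(x))^2+\beta\varphi(x)^2\ge\tfrac\beta2(1+\min\{x,H\})^{2s}. \tag{2}$$

By (1), $|\varphi'(x)|\le\sqrt{\beta/\Lambda}\,(1+x)^{s-1}$ for $x\ne H$. This bound decreases in $x$. Comparing a sum with an integral and rescaling gives, for $g\ge1$,
$$\sum_{x=0}^\infty(\varphi(x)-\varphi(x+g))^2\le\frac\beta\Lambda\,g^{1+2s}\int_0^\infty\Big(\int_x^{x+1}y^{s-1}dy\Big)^2dx .$$
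For $x\ge1$, the inner integral is at most $x^{-1/2-\delta}$. For $x\le1$, it is at most $1+\int_x^1y^{\delta-3/2}dy\le4x^{\delta-1/2}$. The outer integral is thus at most $1/(2\delta)+8/\delta$, and
$$\sum_{x=0}^\infty(\varphi(x)-\varphi(x+g))^2\le\frac{9\beta}{\delta\Lambda}\,g^{1+2s}. \tag{3}$$

**Charging a training.** The run's targets are constant within a round, so only the expert's first training in each round has a cost. Consider such a training in round $n$. Let its previous training in this run be in round $n-g$, with $g=\infty$ if there is none.

If $g=\infty$ and $n\le H$, at most $2H$ angles change, each by at most $\theta_{2H}$. The cost is at most $8H\theta_1^2$. This case occurs at most once.

Otherwise, put $g'=\min\{g,H\}$. Only pairs with $n\le j<n+H$ contribute, and they have $\theta_j^2\le2\theta_n^2$. By (3), the cost is
$$2\sum_{j\ge n}\theta_j^2\big(\varphi(j-n)-\varphi(j-n+g')\big)^2\le\frac{36}{\delta\Lambda}\,\theta_n^2\beta\,(g')^{1+2s}.$$

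For $1\le i\le\lceil g'/2\rceil$, round $n-i$ exists, and
$$a_{n-i}=\theta_{n-i}\varphi(g-i),\qquad\theta_{n-i}^2\ge\theta_n^2/2,\qquad g'/2\le1+\min\{g-i,H\}\le2g'.$$
Since $|2s|\le1$, inequality (2) gives $h_{n-i}\ge\theta_n^2\beta(g')^{2s}/40$. These terms sum to at least $\theta_n^2\beta(g')^{1+2s}/80$. The cost is therefore at most $\kappa$ times their sum.

The rounds charged lie in $[n-g,n-1]$, so different trainings charge disjoint sets of rounds. Summing proves the lemma. ∎

## Appendix C. Proof of Lemma 3

**Parameters.** Since $m\le T^{1/3}$, every ramp in Table 1 has $1+H\le T$, and the first level has $H\le mT^{3\delta}$.

All the ramps are admissible. For the first level and the main run, $|s|\le\frac12-\delta$ by construction, and $(\sqrt\alpha-\sqrt\beta)^2\ge\Lambda/4$ for large $T$. For a level indexed by $u$,
$$s^2\le\frac u{4\Lambda}\le\frac18,\qquad(\sqrt\alpha-\sqrt\beta)^2=\frac u2(1-e^{-3/2})^2\ge\frac u4.$$

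Next, $-\log(1-\sigma(x))=\log(1+e^x)$ and $-\log\sigma(x)=\log(1+e^{-x})$. For integers $u\ge1$, we have $\log(1+e^{u-1})\ge u/2$ and $\log(1+e^{1-2u})\ge\frac u2e^{-3u}$. Hence level $i$ satisfies
$$\alpha\le-\log(1-q_{i-1}),\qquad\beta\le-\log q_i, \tag{4}$$
and the main run satisfies $\alpha\le-\log(1-q_L)$.

**(a)** Initially $k\in G_0$. If $k$ was trained in round $j$, its angle in $A_j$ is $\theta_j$, so that read returns $0$ almost surely. If $k$ was not trained during the run, its angle in $B_j$ is $0$, so that read returns $0$ almost surely. Thus no split removes $k$.

**(b)** Define the *gain* of a split from $G$ to $G'$ as $\log(|G|/|G'|)$. By (a), the total gain is at most $\log m$.

Consider the end of a round $j$ at which $\mathrm{Sync}_i$ does not return. At least a fraction $q_{i-1}$ of $G$ was trained in the round, and less than a fraction $q_i$ in the run. By (4), the conditional expected gain from the reads is at least
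$$\alpha\sin^2(\theta_j-a_j)+\beta\cos^2(\theta_j-a_j)\sin^2a_j\ge h_j.$$
Here we used $\sin x\ge x\sin1$ on $[0,1]$ and $\sin^21\cos^21>1/5$.

In the main run only $A_j$ is read, so the conditional expected gain is at least $h_j-\beta\theta^2$. Each completed main round multiplies $\lambda$ by at least $1+\gamma$, and $1\le\lambda\le1+T$. There are therefore $O(\gamma^{-1}\log T)=O(mH_*\log^4T)$ main rounds. Since $\beta\le\Lambda T^{2\delta}/H_*$, the terms $\beta\theta^2$ sum to $O(\Lambda T^{-\delta}\log^3T)=o(1)$.

In any run, each round before the last one begun ends with a read. It follows that the expectation of $\sum_{j<n_*}h_j$, summed over all runs, is at most $\log m+o(1)$.

There are at most $LT$ calls at levels $1,\dots,L$, and each has $8H\theta_1^2\le16T^{-3}$. The main run has $8H_*\theta^2=8/\log T$. Summing Lemma 2 over all runs proves (b).

**(c)** In a call, $\theta_j=1$ for $j\ge6H\log T$. If the call does not return at the end of such a round, it avoids a split with conditional probability
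$$\cos^2(1-a_j)\cos^2a_j\le\cos^2(1/2)<0.78.$$
To begin more than $30H\log T$ rounds, it must pass at least $20\log T$ such round ends. This has probability at most $T^{-4}$. A union bound over levels and starting steps shows that, with probability $1-o(1)$, no call does so.

Write $H_i$ for the value of $H$ at level $i$. A call of $\mathrm{Sync}_0$ contains at most one live step. On the event above, a call of $\mathrm{Sync}_L$ therefore contains at most $\prod_{i=1}^L(30H_i\log T)$ live steps. Now $(30\log T)^L\le T^\delta$, $H_1\le mT^{3\delta}$, and
$$\sum_{i=2}^L\log H_i\le6\Lambda\sum_{j\ge1}2^{-j/2}\le15\Lambda\le15\delta\log T.$$
The product is at most $mT^{19\delta}$. ∎

## Appendix D. Proof of Theorem 1

**There are enough workers.** Since $K/(2m)\le\lfloor K/m\rfloor\le T$, a block has at most $4Tm/K$ tasks. Thus at most $m/3$ of its workers retire for having received $n$ tasks.

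A reserve update decreases $\|z\|^2$ by $\xi_t^2$, so $\sum\xi_t^2\le1$ within a block. Every nonzero $\xi_t$ exceeds $\Delta/\sqrt n$. Hence
$$\#\{t:\xi_t>0\}\le n/\Delta^2,\qquad\sum\xi_t\le\sqrt n/\Delta. \tag{5}$$
Each retirement of the second kind is caused by $\xi$-values that sum to more than $\Delta$. These sets of steps are disjoint, because the triggering task becomes the next worker's first task. So there are at most $\sqrt n/\Delta^2=m/3$ such retirements. The team needs at most $1+2\lfloor m/3\rfloor\le m$ workers.

**Workers move little.** Let $e$ be the worker's error. When the worker is drawn, $e=z$. Training both the worker and the reserve cannot increase $\|e-z\|$. If only the worker is trained, then
$$\|P_te-z\|^2=\|P_t(e-z)\|^2+\|(I-P_t)z\|^2\le\|e-z\|^2+\Delta^2/n.$$
Thus $\|e-z\|\le\Delta$ throughout the worker's service.

Between the end of its first task and the end of its last, the reserve travels at most $\Delta$. So the worker's final parameters lie within $3\Delta$ of its parameters just after any of its tasks $t$, which fit that task exactly. Since $\|X_t\|\le1$ and $n\le13T/K$, the final loss on $t$ is at most
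$$9\Delta^2=27\sqrt n/m\le100\varepsilon.$$

**Subsets are small on average.** Every subset lies within one team. By (5), the total number of activations of reserve experts is at most $Kn/\Delta^2=Km\sqrt n/3\le2T/\varepsilon$. ∎

## Appendix E. Proof of Theorem 2

Apply Lemma 1 to the schedule of §3.5, let the router play, and fix the resulting decisions $(S_t,p_t)$. The argument holds for every such sequence, so it covers randomized routers as stated. For a deterministic router, the interaction determines a single fixed stream.

**Groups.** If $m=K$, the whole pool is one group. Otherwise, group the trained experts by the step of their first training. Under $\mathbb P'_k$, the set $G_0$ is the group of $k$. Let $\lambda_k$ be the value of $\lambda(T)$ for this group, and put
$$W_k=M(\gamma\lambda_k+1+N)+mN.$$

**Exceptional pairs.** Call a pair $(t,k)$ with $k\in S_t$ *exceptional* if $t$ is the first training of $k$, or if $\sum_{\tau>t}p_\tau(k)\le W_k$. This definition does not depend on the bits. The exceptional pairs of $k$ have total weight at most $W_k+2$.

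The groups are disjoint and have size at most $m$, so $\sum_k\lambda_k\le m(T+K)$. The total weight of all exceptional pairs is therefore at most
$$\frac{T+K}{\log T}+K\big(M(N+1)+mN+2\big)\le\frac{2T}{\log T}+Km^2T^{23\delta}=o(T), \tag{6}$$
where the last step uses $Km^2\le T^{1-25\delta}$.

**Other pairs have large displacement.** Fix a non-exceptional pair $(t,k)$, and work under $\mathbb P'_k$ on the event of Lemma 3(c). By Lemma 3(a), every training of $k$ during the main run is a live step.

In one main round, the waiting part gives $k$ weight at most $\gamma\lambda_k+1$. At most one call of $\mathrm{Sync}_L$ in the round is not aborted, and it gives $k$ weight at most $N$. There are fewer than $m$ splits overall, so all aborted calls together give $k$ weight at most $mN$. Any $M$ main rounds thus give $k$ weight at most $W_k$.

Since the pair is not exceptional, $k$ is trained after step $t$ in more than $M$ distinct main rounds. Let $n$ be the main round containing $t$. At least $M-H_*\ge H_*\log^2T$ of those rounds have index $j\ge n+H_*$. For each of them, the witness $B_j$ is born after $t$, and the final angle of $k$ in it is $\theta$. Hence
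$$D_{k,t}\ge H_*\log^2T\cdot\theta^2=\log T.$$

By Lemma 3(b), Lemma 3(c) and Jensen's inequality,
$$\mathbb E'_k\big[e^{-2C'_k}(1-e^{-D_{k,t}})\big]\ge e^{-2\mathbb E'_kC'_k}-o(1)\ge e^{-2\kappa\log m}-o(1). \tag{7}$$

**The initial stage.** If $m=K$, then $\mathbb P_k'=\mathbb P_k$ and $C'_k=C_k$. By Lemma 1, the right side of (7) is then a lower bound on $\ell_t(w_k^{\rm final})$.

If $m<K$, all bits read before the first training of $k$ are $0$ almost surely under $\mathbb P_k$. That training costs $(\pi/4)^2$, and the next bit is $1$ with probability $1/2$. Lemma 1 gives the same lower bound multiplied by $\frac12e^{-\pi^2/8}>\frac17$.

Finally, $\Lambda>\frac12\delta\log T$ and $\delta=\eta/25$ give $2\kappa\le C/(\eta^2\log T)$ for an absolute constant $C$. By (6), the non-exceptional pairs carry weight $(1-o(1))T$. Summing their losses and dividing by $T$ proves the theorem. ∎
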